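# How few moments are needed to evaluate the Hellinger risk of a histogram

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgé and Rozenholc proved that the squared Hellinger risk of a histogram with $D$ cells, built from $n$ observations, exceeds its bias by at most $(D-1)/(2n)$. They also gave an expansion with constant $1/8$ for large expected cell counts. Their proof combines three polynomial bounds for the square root with the binomial moments up to order four. We derive both constants from one identity, which expresses the contribution of a cell through a product of three numbers in $[0,1]$. Keeping one factor gives $1/2$, and letting all three converge gives $1/8$. Only the mean and the variance are needed. We also show that the expansion, as originally printed, needs a correction, and we determine exactly when the printed form holds.

*AMS subject classifications.* Primary 62G07; secondary 60E15.

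*Key words and phrases.* Histogram, density estimation, Hellinger risk, binomial distribution, summation by parts.

## 1 Introduction

The quadratic risk of a histogram can be computed in a first course in Statistics, since it only involves the variance of a binomial variable. The Hellinger risk does not depend on the dominating measure and is finite for every density, but it is less convenient to compute. It involves the expected square root of a binomial variable, which has no simple closed form.

The usual way out is to replace the square root by polynomials. This is how Birgé and Rozenholc (2002) prove their Theorem 1, the risk evaluation that underlies their rule for choosing a number of bins. The aim of this paper is to prove that theorem without approximating the square root.

The method is as follows. Let $N$ be binomial with parameters $n$ and $p>0$, and let $\lambda=np$. Set $W=0$ if $N=0$, and otherwise

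$$
W=\frac{\sqrt N}{\sqrt N+\sqrt\lambda}\cdot\frac{\sqrt N}{\sqrt N+\sqrt{N-1}}\cdot\frac{\sqrt\lambda}{\sqrt\lambda+\sqrt{N-1}}. \tag{1.1}
$$

One summation by parts gives

$$
\lambda-\mathbb E\big[\sqrt{\lambda N}\big]=(1-p)\,\mathbb E[W]. \tag{1.2}
$$

The three factors of $W$ lie in $[0,1]$. The first is concave in $N$ and equals $1/2$ at the mean, so $\mathbb E[W]\le 1/2$. All three tend to $1/2$ in probability when $\lambda\to\infty$, so $\mathbb E[W]\to1/8$.

Section 2 states the theorem, and Section 3 relates its asymptotic part to the formula originally printed. Section 4 discusses earlier work, including the classical sources of (1.2). The complete proof is in Section 5.1 of the Appendix.

## 2 The theoretical framework

### 2.1 Histograms and affinities

Let $X_1,\dots,X_n$ be independent with density $f$ with respect to a measure $\mu$ on $\mathcal X$. Let $I_1,\dots,I_D$ be a measurable partition of $\mathcal X$ with $0<\mu(I_j)<\infty$. Write $N_j$ for the number of observations in $I_j$ and $p_j=\int_{I_j}f\,d\mu$. The histogram and its mean are

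$$
\hat f=\sum_{j=1}^D\frac{N_j}{n\mu(I_j)}\mathbf 1_{I_j}
\qquad\text{and}\qquad
\bar f=\sum_{j=1}^D\frac{p_j}{\mu(I_j)}\mathbf 1_{I_j}.
$$

The squared Hellinger distance between two densities is

$$
h^2(f,g)=\frac12\int\big(\sqrt f-\sqrt g\big)^2d\mu=1-\int\sqrt{fg}\,d\mu. \tag{2.1}
$$

We want to compare the risk $R=\mathbb E[h^2(f,\hat f)]$ with the bias $B=h^2(f,\bar f)$. Removing a cell with $p_j=0$ lowers $D$ and changes neither $R$ nor $B$, so we may assume that all $p_j$ are positive.

The Hellinger affinity between the conditional law on $I_j$ and the uniform law on $I_j$ is

$$
\rho_j=\frac1{\sqrt{p_j\,\mu(I_j)}}\int_{I_j}\sqrt f\,d\mu .
$$

By the Cauchy–Schwarz inequality, $\rho_j\le1$, with equality if and only if $f$ is almost everywhere constant on $I_j$. We set

$$
\Delta=\sum_{j=1}^D(1-\rho_j)(1-p_j),\qquad\text{so that}\qquad \sum_{j=1}^D\rho_j(1-p_j)=D-1-\Delta. \tag{2.2}
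$$

### 2.2 Hellinger risk

**Theorem 1** *For every density, partition and sample size,*

$$
R\le B+\frac{D-1}{2n}. \tag{2.3}
$$

*When $m=n\min_jp_j$ tends to infinity,*

$$
R=B+\frac{D-1-\Delta}{8n}\,[1+o(1)],\qquad\text{where }\ 0\le\Delta\le\frac{nB}{m}, \tag{2.4}
$$

*and consequently*

$$
R=\left[B+\frac{D-1}{8n}\right][1+o(1)]. \tag{2.5}
$$

*Both $o(1)$ terms are bounded in absolute value by a function of $m$ alone that tends to zero.*

**Remark:** The density, the measure and the partition may all vary with $n$. No smoothness or boundedness of $f$ is assumed. Section 5.2 shows in addition that both $o(1)$ terms are at most $14/m$ in absolute value.

## 3 From the theorem to the printed expansion

### 3.1 A counterexample

Inequality (2.3) is formula (2.8) of Birgé and Rozenholc (2002). Their formula (2.9) asserts that

$$
R=B+\frac{D-1}{8n}\,[1+o(1)] \tag{3.1}
$$

under the sole condition $m\to\infty$. This differs from (2.5) in the scope of the factor $1+o(1)$, and in this generality it is false.

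To see this, split $[0,1]$, with Lebesgue measure, into two equal intervals. Let $f=2$ on $[0,1/4)\cup[1/2,3/4)$ and $f=0$ elsewhere. Then $\bar f=1$ and $m=n/2$. For any density $g$ that is constant on each half, $\int\sqrt{fg}=2^{-1/2}\int\sqrt g$. Hence

$$
R-B=2^{-1/2}\left(1-\mathbb E\int\sqrt{\hat f}\,\right).
$$

The counts have the same law under $f$ as under the uniform density. The expression in parentheses is therefore the risk at the uniform density, whose bias is zero. So (3.1) cannot hold for both densities. By (2.4), the correct equivalent for $f$ is $R-B\sim1/(8\sqrt2\,n)$.

### 3.2 The exact range of validity

When $D=1$, $R=B$ and (3.1) is trivial. When $D\ge2$ and $m\to\infty$, (2.4) shows that

$$
\text{(3.1) holds if and only if }\ \Delta/D\to0 .
$$

Theorem 1 thus contains every true instance of the printed expansion. In particular, each of the following conditions is sufficient.

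1. $\min_j\rho_j\to1$, because $\Delta\le(D-1)(1-\min_j\rho_j)$.
2. $B=O(D/n)$, because $\Delta\le nB/m$.
3. $f$ is a fixed, almost everywhere positive Lebesgue density on $[0,1]$, the cells are intervals of equal length, and $D\to\infty$.

For the third condition, let $j(x)$ be the index of the cell containing $x$. Then $\rho_{j(x)}$ is the average of $\sqrt f$ over this cell, divided by the square root of the average of $f$. It tends to $1$ almost everywhere by Lebesgue's differentiation theorem. By bounded convergence, $\Delta/D\le\int_0^1(1-\rho_{j(x)})\,dx\to0$.

The correction does not affect the way Birgé and Rozenholc use their theorem. They approximate the whole risk by $B+(D-1)/(8n)$, which is what (2.5) provides.

## 4 Comparison with previous proofs

### 4.1 Some historical remarks

Birgé and Rozenholc credit Castellan (1999) with earlier asymptotic evaluations of the risk. Their paper appeared in a journal in 2006, but our formula numbers and comments refer only to the 2002 preprint. Their computation for a single cell is correct and implicitly contains the factor $\rho_j$, which is lost only in the final statement. Our reduction to a binomial variable is a shortened form of that computation.

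The bound (2.3) is quoted in Birgé (2006a), and Birgé (2006b) carries the same proof over to Poisson processes. Canonne (2020) collects short proofs of related folklore bounds for discrete distributions. We know of no earlier proof of both parts of the theorem that is simpler than the original one.

Our main tool is classical. The summation by parts (5.2) below is the Stein identity for the binomial law; see Hudson (1978) for discrete identities of this kind and Ehm (1991) for binomial approximation. In approximation theory, $\mathbb E[\varphi(N/n)]$ is the Bernstein polynomial of $\varphi$ at $p$. Its asymptotic error for fixed $p$ is due to Voronovskaya (1932), and exact expressions of the error through second divided differences go back to Aramă (1960) and Stancu (1963). Identity (1.2) is a rewriting of such an expression for the square root.

What we add is the observation that the form (1.1), a bounded product, yields both parts of the theorem at once and uniformly in $p$. None of the results just cited is assumed in the proof.

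### 4.2 A few comments

The original proof requires three inequalities for $\sqrt{1+u}$, each valid on all of $[-1,\infty)$: a quadratic lower bound, a cubic upper bound and a quartic lower bound. The two lower bounds are not Taylor polynomials, since their last coefficients must be adjusted to reach $u=-1$. One then needs the central binomial moments of orders two, three and four, and an estimate of the resulting terms.

The present proof needs none of these three inequalities and no moment beyond the variance. It uses the ratio of consecutive binomial probabilities, Jensen's inequality, Chebyshev's inequality and bounded convergence. For (2.3) alone the original argument was already short. The gain is that the expansion now follows from the same formula with no further computation.

One could also write the left side of (1.2) as $\frac12\mathbb E[(\sqrt N-\sqrt\lambda)^2]$ and use the delta method. This would require a central limit theorem and a uniform integrability argument. Since $W$ is bounded and converges to a constant, we need neither.

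## 5 Appendix

### 5.1 Proof of Theorem 1

By the definition of $\rho_j$,

$$
\int_{I_j}\sqrt{f\bar f}\,d\mu=\rho_jp_j
\qquad\text{and}\qquad
\int_{I_j}\sqrt{f\hat f}\,d\mu=\rho_j\sqrt{p_jN_j/n}.
$$

With $\lambda_j=np_j$, formula (2.1) therefore gives

$$
nB=\sum_{j=1}^D(1-\rho_j)\lambda_j
\qquad\text{and}\qquad
n(R-B)=\sum_{j=1}^D\rho_j\Big(\lambda_j-\mathbb E\big[\sqrt{\lambda_jN_j}\big]\Big). \tag{5.1}
$$

The first equality shows that $nB\ge m\Delta\ge0$.

By Lemma 1 below, the $j$-th term of the second sum is $\rho_j(1-p_j)c_j$, where $c_j\le1/2$, and $c_j\to1/8$ uniformly when $m\to\infty$. Summing with the help of (2.2) gives (2.3) and (2.4). Finally, (2.5) follows from (2.4) because $0\le\Delta/(8n)\le B/(8m)$. It remains to prove the lemma.

**Lemma 1** *Let $N$ be binomial with parameters $n$ and $p\in(0,1]$, let $\lambda=np$, and define $W$ by (1.1), with $W=0$ when $N=0$. Then*

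$$
\lambda-\mathbb E\big[\sqrt{\lambda N}\big]=(1-p)\,\mathbb E[W].
$$

*Moreover $\mathbb E[W]\le1/2$, and $\mathbb E[W]\to1/8$ when $\lambda\to\infty$, uniformly in $(n,p)$.*

*Proof:* For $1\le k\le n$,

$$
p(n-k+1)\,\mathbb P[N=k-1]=(1-p)k\,\mathbb P[N=k].
$$

Multiply by $g(k-1)$, for any function $g$, and sum over $k$. This gives $p\,\mathbb E[(n-N)g(N)]=(1-p)\,\mathbb E[Ng(N-1)]$, where $Ng(N-1)$ is read as $0$ when $N=0$. Subtracting $(1-p)\,\mathbb E[Ng(N)]$ from both sides, we get

$$
\mathbb E[(\lambda-N)g(N)]=(1-p)\,\mathbb E\big[N\big(g(N-1)-g(N)\big)\big]. \tag{5.2}
$$

Take $g(k)=\sqrt\lambda/(\sqrt\lambda+\sqrt k)$. Then $(\lambda-N)g(N)=\lambda-\sqrt{\lambda N}$ and, for $N\ge1$,

$$
N\big(g(N-1)-g(N)\big)=\frac{N\sqrt\lambda\,\big(\sqrt N-\sqrt{N-1}\big)}{\big(\sqrt\lambda+\sqrt N\big)\big(\sqrt\lambda+\sqrt{N-1}\big)}=W.
$$

This proves the identity.

Dropping the last two factors of (1.1) gives $W\le\sqrt N/(\sqrt N+\sqrt\lambda)$. This bound is an increasing concave function of $\sqrt N$, hence a concave function of $N$. Since $\mathbb E[N]=\lambda$, Jensen's inequality yields $\mathbb E[W]\le1/2$.

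Now take any sequence of pairs $(n,p)$ with $\lambda\to\infty$. Since $\mathrm{Var}(N/\lambda)\le1/\lambda$, both $N/\lambda$ and $(N-1)/\lambda$ tend to $1$ in probability. Thus $\mathbb P[N=0]\to0$, and each factor of (1.1) tends to $1/2$ in probability. As $0\le W\le1$, we conclude that $\mathbb E[W]\to1/8$. The sequence was arbitrary, so the convergence is uniform. $\square$

### 5.2 An explicit remainder

Theorem 1 requires no rate of convergence, but the lemma of Birgé and Rozenholc has a relative error $O(1/\lambda)$. The product (1.1) also gives this refinement, with explicit constants:

$$
-\frac1\lambda\le8\,\mathbb E[W]-1\le\frac{14}\lambda. \tag{5.3}
$$

For the lower bound, the second factor of $W$ is at least $1/2$ and the third is at least $\sqrt\lambda/(\sqrt\lambda+\sqrt N)$. Hence

$$
8W\ge\frac{4\sqrt{\lambda N}}{(\sqrt N+\sqrt\lambda)^2}=1-\frac{(N-\lambda)^2}{(\sqrt N+\sqrt\lambda)^4}\ge1-\frac{(N-\lambda)^2}{\lambda^2}.
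$$

This also holds when $N=0$, and it suffices to take expectations.

For the upper bound, apply $a+b\ge2\sqrt{ab}$ to the three denominators in (1.1). For $N\ge2$ this gives

$$
8W\le\sqrt{\frac N{N-1}}\le1+\frac1{N-1}\le1+\frac3{N+1}.
$$

Using $W\le1$ when $N\le1$, we get $8W\le1+14/(N+1)$ in all cases. Since $\binom nk/(k+1)=\binom{n+1}{k+1}/(n+1)$,

$$
\mathbb E\left[\frac1{N+1}\right]=\frac{1-(1-p)^{n+1}}{(n+1)p}\le\frac1\lambda,
$$

which completes the proof of (5.3). Inserting (5.3) in (5.1) bounds the $o(1)$ of (2.4) by $14/m$ in absolute value. The same bound follows for (2.5), since $\Delta/(8n)\le B/(8m)$.
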